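\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MIX}{\operatorname{MIX}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bo}{\bm{\omega}}

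\title{On the cost of replacing ReLU neurons by Heaviside neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Heaviside neurons it takes to replace a ReLU neuron. If $k$ of the $d$ neurons in a sum of independent ReLUs may be kept, then accuracy $\epsilon$ requires asymptotically $(d-k)\log_2(1/\epsilon)$ Heaviside neurons, for any depth, any weights and any number of linear neurons. The leading constant is sharp. As an application, we find the worst-case cost of converting a ReLU network with $W$ bounded parameters into a deep Heaviside network. At constant accuracy, it is $2^{\Theta(W)}$ parameters without augmentation, $\Theta(W^3)$ with skip connections and $\Theta(W^2)$ with linear neurons.
\end{abstract}

\section{Introduction}

A neuron with Heaviside activation $\I(x\geq 0)$ outputs one bit, whereas a neuron with ReLU activation $x_+=\max(x,0)$ outputs a real number. How much this difference matters is a basic question for quantized and spiking networks. Most other changes of the activation function are harmless: Zhang, Lu and Zhao \cite{ZLZ} emulate every ReLU network to arbitrary accuracy with a constant factor more neurons of sigmoid, tanh, GELU or many other types. Their theorem does not cover the Heaviside function.

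Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} developed an approximation theory for deep Heaviside networks (DHNs). They showed that plain DHNs are limited by their first hidden layer, and studied two remedies, skip connections from the input (skip-DHNs) and neurons with linear activation (lin-DHNs). With enough linear neurons, lin-DHNs have the same VC dimension and the same approximation rates on H\"older balls as ReLU networks of equal depth and width, up to logarithmic factors \cite[Theorems 10 and 11]{KCLS}. These are statements about whole classes. They leave open whether a \emph{given} ReLU network can be replaced by a Heaviside network of similar size.

One replacement is always available. Round each activation to $B$ binary digits and extract the digits with $B$ Heaviside neurons. Constructions of this kind are standard, see \cite{BMM,SM,KCLS,DPG}. The method looks wasteful. It uses $B$ bits per neuron to produce a single output with $B$ correct bits, and it does not exploit the freedom to choose a new architecture and new weights. We prove that it is nevertheless optimal in the worst case, and that for a single layer it even has the optimal leading constant.

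The familiar lower bound techniques do not detect this cost. The largest VC dimension attainable with $W$ weights is of order $W^2$ both for ReLU networks and for networks of Heaviside and linear neurons \cite{KS,BHLM}. Counting pieces along a line \cite[Proposition 9]{KCLS} shows that about $\log(1/\epsilon)$ Heaviside neurons are needed in total, not per ReLU neuron. Pan and Srikumar \cite{PS} obtain an exponential gap for the exact representation of decision boundaries, which does not persist under approximation. On Boolean inputs, sigmoidal gates are known to be stronger than threshold gates \cite{MSS,DS}; see \cite{LRWW} for recent work. In that setting, superlinear lower bounds at unrestricted depth run into open problems of circuit complexity, compare \cite{VRPS}.

We use a different feature of Heaviside networks. Earlier neurons can move the threshold of a later neuron, but they cannot turn its hyperplane. Our main tool (Section~\ref{sec_mix}) states that a typical cell of the network contains an ellipsoid whose shape is independent of the thresholds, and that each neuron costs this ellipsoid only slightly more than a factor two in volume. From it we derive the number of Heaviside neurons per ReLU neuron (Section~\ref{sec_rate}) and the cost of conversion into each of the three network classes of \cite{KCLS} (Section~\ref{sec_conv}). Table~\ref{tab} lists the conversion costs. In particular, lin-DHNs can need quadratically more parameters than ReLU networks, although the two have the same capacity.

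\begin{table}[t]
\centering
\caption{\textbf{Worst-case cost of conversion.} Number of non-zero parameters needed to approximate, up to error $\epsilon$, a ReLU network with $L$ hidden layers and $W$ non-zero parameters in $[-2,2]$. Here $B=L\log(2W/L)+\log(1/\epsilon)$. See Theorem~\ref{thm_conv} for the range of $L$ and $\epsilon$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|}
\hline
Converted into & General $L$ and $\epsilon$ & Unrestricted depth, $\epsilon=1/4$\\ \hline\hline
plain DHN & $2^{\Theta(B)}$ & $2^{\Theta(W)}$\\ \hline
skip-DHN & $\Theta(WB^2)$ & $\Theta(W^3)$\\ \hline
lin-DHN & $\Theta(WB)$ & $\Theta(W^2)$\\ \hline
\end{tabular}
\end{table}

\medskip
\textit{Notation}: Bold letters are vectors, $|\cdot|$ is the Euclidean norm and $[n]=\{1,\ldots,n\}$. We write $\log$ for the logarithm to base $2$ and $\ln$ for base $e$. Throughout, $\bX$ is uniformly distributed on $[0,1]^d$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the $L^2$-norm and the supremum norm on this cube. The symbols $\lesssim$, $\asymp$ and $\Theta$ hide absolute constants only, and no logarithmic factors.

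\section{Networks with Heaviside and ReLU neurons}\label{sec_mix}

\subsection{Mathematical definition}

We recall the classes of \cite{KCLS}. In a plain DHN, each hidden neuron applies the Heaviside function to an affine function of the previous layer, and the output is an affine function of the last hidden layer. In a skip-DHN, hidden neurons may in addition receive a linear function of the input. In a lin-DHN, all hidden layers but the last may contain neurons with the identity as activation function. Our lower bounds hold in the following larger model.

\begin{definition}[Mixed networks]\label{def_mix}
A mixed network consists of neurons $1,\ldots,n$, each declared to be a Heaviside neuron or a ReLU neuron. For input $\bx\in[0,1]^d$, it computes recursively
\[
z_i=\ba_i^\top\bx+\sum_{j<i,\ j\text{ ReLU}}c_{ij}(z_j)_+ +\varphi_i(b_1,\ldots,b_{i-1}),
\qquad b_i=\I(z_i\geq0),
\]
for $i=1,\ldots,n+1$, and returns $z_{n+1}$. Here $\ba_i\in\R^d$, $c_{ij}\in\R$, and the $\varphi_i$ are arbitrary real-valued functions. We denote by $\MIX(N,k)$ the class of functions computed with at most $N$ Heaviside neurons and at most $k$ ReLU neurons.
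\end{definition}

Linear neurons can be eliminated by substitution, and neurons that see only bits can be absorbed into the $\varphi_i$. Both are therefore free of charge. Thus $\MIX(N,0)$ contains all plain DHNs, skip-DHNs and lin-DHNs with $N$ Heaviside neurons. Two further examples are covered. A quantized neuron, whose activation is a right-continuous step function with $2^q$ pieces, can be evaluated by binary search and counts as $q$ Heaviside neurons. A discrete-time spiking network with $P$ integrate-and-fire neurons, input current affine in $\bx$, reset by subtraction and $T$ time steps belongs to $\MIX(PT,0)$, since each membrane potential is affine in $\bx$ and the earlier spikes.

A \emph{linear decision tree} of depth $n$ asks $n$ questions of the form ``is $\bv_i^\top\bx\geq\theta_i$?'', where the direction $\bv_i\neq\mathbf 0$ and the threshold $\theta_i$ are functions of the previous answers. A \emph{leaf} is the convex set of inputs with a given sequence of answers. We call the vector $\bo$ of the bits $b_j$ of all ReLU neurons the \emph{pattern} of a mixed network.

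\begin{lemma}\label{lem_tree}
For every $g\in\MIX(N,k)$ there is a linear decision tree of depth $n\leq N+k$ such that, on each leaf, the pattern is constant and $g$ is affine. The directions $\bv_1,\ldots,\bv_n$ leading to the leaf and the slope of $g$ on it depend only on the pattern.
\end{lemma}

\subsection{The shape of a typical leaf}

A tree of depth $n$ has at most $2^n$ leaves, so a typical leaf has volume at least of order $2^{-n}$. This says little about its shape. A leaf could be extremely thin in exactly the direction in which the target function varies, and this direction could change from leaf to leaf. We show that adapting the thresholds is not enough to achieve this.

Fix $\kappa>0$. Along each path of the tree, let $J_0$ be the $d\times d$ identity matrix, and define a positive multiple $\bw_i$ of $\bv_i$ and a matrix $J_i$ by
\begin{equation}\label{eq_J}
\bw_i^\top J_{i-1}^{-1}\bw_i=4^{1+\kappa}-1,\qquad J_i=J_{i-1}+\bw_i\bw_i^\top .
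\end{equation}
The thresholds do not enter this recursion. By the matrix determinant lemma,
\begin{equation}\label{eq_det}
\det J_n=4^{(1+\kappa)n}.
\end{equation}
The \emph{margin} of the $i$-th question on the path of $\bx$ is $R_i(\bx)=(\bv_i^\top\bx-\theta_i)\,|\bw_i|/|\bv_i|$.

\begin{theorem}\label{thm_margin}
For every $\kappa>0$ there are $\alpha\in(0,1]$ and $C>0$, depending only on $\kappa$, such that for every $d$, every linear decision tree of depth $n$ on $[0,1]^d$ and every $t>0$,
\[
\sum_{i=1}^n\P\big(|R_i(\bX)|\leq t\big)\leq C(n+d)\,t^\alpha .
\]
\end{theorem}

If $\bu^\top J_n\bu\leq t^2$, then $|\bw_i^\top\bu|\leq t$ for all $i$. Hence, with probability at least $1-C(n+d)t^\alpha$, all points of the ellipsoid
\begin{equation}\label{eq_ell}
\bX+\{\bu:\bu^\top J_n\bu\leq t^2\}
\end{equation}
give the same answers as $\bX$. Its volume is $2^{-(1+\kappa)n}$ times that of a ball of radius $t$. Repeated bisection of an interval shows that $1+\kappa$ cannot be replaced by a number below one. By Lemma~\ref{lem_tree}, a network without ReLU neurons has the same matrix $J_n$ on all of its leaves.

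Recursion \eqref{eq_J} is the information form of a Kalman filter that measures $\bw_i^\top\bX$ with a constant signal-to-noise ratio. One-bit measurements have been compared with Kalman filters in \cite{RGR}, under a Gaussian approximation of the posterior, and \cite{KD} gives sharp bounds for estimating a scalar mean from noisy one-bit measurements. In our setting the measurements are noiseless, and the posterior is uniform on a polytope in high dimension.

The proof in Appendix~\ref{app_A} runs the tree and the filter side by side and keeps an entropy balance, in the spirit of data-rate theorems in control \cite{NE}. If the previous answers predict a measurement well, the filter misses more than one bit of information. An answer supplies at most one bit, and almost nothing if its margin is large. The shortfall has to be made up by the answers, and this forces small margins to be rare.

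\section{The number of Heaviside neurons per ReLU neuron}\label{sec_rate}

\subsection{Approximation of a single ReLU layer}

Consider the shallow ReLU network
\[
S_d(\bx)=\frac1{\sqrt d}\sum_{j=1}^d\Big(x_j-\frac12\Big)_+ .
\]
It is $1$-Lipschitz, and the variance of $S_d(\bX)$ does not depend on $d$. Let $N^*(d,k,\epsilon)$ be the smallest $N$ for which some $g\in\MIX(N,k)$ satisfies $\|g-S_d\|_2\leq\epsilon$. The following is our main result.

\begin{theorem}\label{thm_main}
For every $\kappa\in(0,1)$ there is a constant $C$, depending only on $\kappa$, such that for all $d\geq C$, $0\leq k<(1-\kappa)d$ and $0<\epsilon\leq1/2$,
\[
(d-k-\kappa d)\Big(\log\frac1\epsilon-C\Big)\ \leq\ N^*(d,k,\epsilon)\ \leq\ (d-k)\Big\lceil\log\frac1\epsilon\Big\rceil .
\]
In particular, $N^*(d,k,\epsilon)=(1+o(1))(d-k)\log(1/\epsilon)$ whenever $d\to\infty$, $\epsilon\to0$ and $k/d$ stays bounded away from one.
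\end{theorem}

No relation between $d$ and $\epsilon$ is assumed. For $k=0$ and large $d$, a budget of $q$ bits per ReLU neuron leaves an error of at least $c_\kappa2^{-q/(1-\kappa)}$. Sharing bits between neurons, rotating the coordinates, error feedback and additional depth can therefore not improve the exponent achieved by rounding each activation separately. The upper bound needs only Heaviside, ReLU and linear neurons. For $k=0$ it is realized by a lin-DHN, after adding $O(\log^2(d/\epsilon))$ Heaviside neurons that carry the digits of the output to the last hidden layer.

A decision tree that may choose its directions freely needs only $d+\log(1/\epsilon)+O(\log d)$ questions. It first finds the active coordinates and then bisects their sum. So $S_d$ is close to a piecewise constant function with few convex pieces, and Theorem~\ref{thm_main} cannot be obtained by counting regions.

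The lower bound is a special case of the next statement, which shows that a small network cannot predict any function of the fine digits of $S_d$.

\begin{proposition}\label{prop_anti}
For every $\kappa\in(0,1)$ there is a constant $C$, depending only on $\kappa$, with the following property. Let $d\geq C$, $0\leq k<(1-\kappa)d$, $B\geq0$ and $N\leq(d-k-\kappa d)B$. Let $\psi:\R\to\R$ be measurable and $\epsilon,\ell,\vartheta>0$. Suppose that, for every $c\in\R$, the set $\{z:|\psi(z)-c|\leq\epsilon\}$ meets each interval of length $\ell$ in measure at most $\vartheta\ell$. Then every $g\in\MIX(N,k)$ satisfies
\[
\P\big(|g(\bX)-\psi(S_d(\bX))|\leq\epsilon\big)\leq\kappa+\vartheta\big(1+C2^B\ell\big).
\]
\end{proposition}

Appendix~\ref{app_B} contains both proofs. The idea is that the ellipsoid \eqref{eq_ell} has at most about $N/B$ axes shorter than $t2^{-B}$, and there are only $2^k$ different ellipsoids. The gradient of $S_d$ takes $2^d$ values, and most of them are far from all these thin subspaces. On most leaves, $S_d$ thus varies along a direction in which the leaf is wide. To obtain constants that do not depend on $d$, we allow a small fraction of the margins to be small and move parallel to the corresponding hyperplanes.

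\subsection{Arbitrary target functions}

As $\epsilon\to0$, the same phenomenon occurs for every target. Let $f:[0,1]^d\to\R$ be continuously differentiable on a non-empty open set $\Omega\subseteq(0,1)^d$. Denote by $r_k(f)$ the smallest $r$ such that $\nabla f(\Omega)$ can be covered by $2^k$ affine subspaces of dimension $r$.

\begin{theorem}\label{thm_all}
Fix $f$ and $k$. If $g_\epsilon\in\MIX(N_\epsilon,k)$ and $\|g_\epsilon-f\|_\infty\leq\epsilon$, then
\[
\liminf_{\epsilon\to0}\frac{N_\epsilon}{\log(1/\epsilon)}\geq r_k(f).
\]
If each $g_\epsilon$ is a plain DHN, skip-DHN or lin-DHN with $N_\epsilon$ Heaviside neurons, the right-hand side can be replaced by the dimension of the linear span of $\nabla f(\Omega)$.
\end{theorem}

This is also proved in Appendix~\ref{app_B}. Take a $C^1$ function that is not constant along any direction. Every DHN, augmented or not, needs $(d-o(1))\log(1/\epsilon)$ Heaviside neurons for it. This is $d$ times the bound from counting pieces along a line, and it is as many bits as are needed to encode the entire input. For $S_d$ we have $r_k(S_d)=d-k$, because an $r$-dimensional affine subspace contains at most $2^r$ vertices of a cube. Rounding attains this value, so Theorem~\ref{thm_all} is sharp for every $d$ and $k\leq d$.

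\section{Application to the conversion of deep ReLU networks}\label{sec_conv}

Let $\ReLU(W,L)$ consist of the functions on $[0,1]^d$, with any $d\leq W$, that are computed by layered ReLU networks with at most $L$ hidden layers and at most $W$ non-zero weights and shifts, all in $[-2,2]$. Let $\cost_{\rm lin}(W,L,\epsilon)$ be the smallest number $W'$ such that every $f\in\ReLU(W,L)$ is within sup-norm distance $\epsilon$ of a lin-DHN with at most $W'$ non-zero parameters. The depth, the width, the number of linear neurons and the size of the parameters of this lin-DHN are unrestricted. Define $\cost_{\rm skip}$ and $\cost_{\rm plain}$ in the same way.

\begin{theorem}\label{thm_conv}
There is an absolute constant $L_0$ such that the following holds. Let $L_0\leq L\leq W$ and $2^{-W}\leq\epsilon\leq1/4$, and put $B=L\log(2W/L)+\log(1/\epsilon)$. Then
\[
\log\cost_{\rm plain}(W,L,\epsilon)\asymp B,\qquad
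\cost_{\rm skip}(W,L,\epsilon)\asymp WB^2,\qquad
\cost_{\rm lin}(W,L,\epsilon)\asymp WB .
\]
\end{theorem}

The proof is given in Appendix~\ref{app_C}. One explicit function yields all three lower bounds, namely $S_d$ followed by a sawtooth function in the style of Telgarsky \cite{T}. It takes values in $[0,1]$. For the two augmented classes, the lower bounds remain valid if the error may exceed $\epsilon$ on a tenth of the cube. For lin-DHNs, the bound holds already for the number of Heaviside neurons.

Each factor $B$ has a simple meaning. The first is the number of digits that must be extracted per ReLU neuron. The second arises because a skip-DHN has no real-valued memory. To extract the $j$-th digit, it has to assemble a threshold from about $j$ bits. A linear neuron stores this threshold, and saves exactly this factor.

\section{Discussion}

Agreement of VC dimensions and of H\"older rates does not make lin-DHNs and ReLU networks interchangeable. In the worst case, the overhead grows linearly in $\log(1/\epsilon)$ and, up to the factor $\log(2W/L)$, linearly in the depth. The constant-overhead emulation of \cite{ZLZ} thus has no analogue for step activations, even when linear neurons are free. By the examples after Definition~\ref{def_mix}, the lower bounds also apply to the total number of activation bits of a quantized network, and to the product of size and latency of a discrete-time spiking network.

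Two restrictions should be kept in mind. First, the lower bounds concern access to a real-valued input and are not lower bounds for Boolean threshold circuits. The hard functions in Theorem~\ref{thm_conv} have input dimension proportional to $W$, and we do not determine the conversion cost in fixed dimension. Second, the upper bounds in Theorem~\ref{thm_conv} use that the ReLU network has bounded parameters. We do not know whether deep ReLU networks with arbitrary real parameters can be converted at polynomial cost.

\appendix

\section{Proofs of Section \ref{sec_mix}}\label{app_A}

\begin{proof}[Proof of Lemma \ref{lem_tree}]
We have $(z_j)_+=b_jz_j$. By induction, once $b_1,\ldots,b_{i-1}$ are fixed, $z_i$ is affine in $\bx$ with slope $\bv_i=\ba_i+\sum_{j<i,\,j\text{ ReLU}}c_{ij}b_j\bv_j$. This slope depends only on the bits of the earlier ReLU neurons, and the same holds for the output $z_{n+1}$. As its $i$-th question, the tree asks whether $z_i\geq0$. If the slope vanishes, $b_i$ is already determined, and the tree asks instead whether $x_1\geq1/2$.
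\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_margin}]
Write $K=4^{1+\kappa}-1$, $R_i=R_i(\bX)$, $b_i=\I(R_i\geq0)$ and
\[
\nu(t)=\sum_{i=1}^n\P(|R_i|\leq t).
\]
We denote by $H$, $h$ and $I$ the Shannon entropy, the differential entropy and the mutual information, all with natural logarithms, see \cite{CT}. Since $\frac12\ln(1+K)=(1+\kappa)\ln2$, we can choose $\delta\in(0,1)$, depending only on $\kappa$, such that
\begin{equation}\label{eq_G}
G:=\frac12\ln\frac{1+K}{1+\delta^2}>\ln2+\frac{\delta^2}8 .
\end{equation}

\medskip\noindent\textbf{Step 1}: The entropy balance.

Fix $t>0$. Let $\bm\xi_0\in\R^d$ and $\xi_1,\ldots,\xi_n\in\R$ be standard normal, independent of each other and of $\bX$. Set
\[
\bY_0=\bX+t\bm\xi_0,\qquad Y_i=R_i+t\xi_i,\qquad
\cF_i=\sigma(\bY_0,Y_1,b_1,\ldots,Y_{i-1},b_{i-1}).
\]
The first $i$ questions are $\cF_i$-measurable. By Bayes' formula, the conditional law of $\bX$ given $\cF_i$ is a normal distribution with covariance matrix $t^2J_{i-1}^{-1}$, conditioned on the convex set of points in $[0,1]^d$ with answers $b_1,\ldots,b_{i-1}$. By Lemma~\ref{lem_known}(i), its covariance matrix is at most $t^2J_{i-1}^{-1}$. In particular,
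\begin{equation}\label{eq_rho}
\rho_i^2:=\operatorname{Var}(R_i\mid\cF_i)\leq Kt^2 .
\end{equation}
The normal distribution maximizes entropy for a given covariance matrix, and $h(\bX)=0$. Together with \eqref{eq_det}, this gives
\[
I(\bX;\cF_{n+1})=-h(\bX\mid\cF_{n+1})\geq\frac n2\ln(1+K)-\frac d2\ln(2\pi et^2).
\]
On the other hand, $b_i$ is a function of $\bX$, so the chain rule yields
\[
I(\bX;\cF_{n+1})=I(\bX;\bY_0)+\sum_{i=1}^nI(\bX;Y_i\mid\cF_i)+\sum_{i=1}^nH(b_i\mid\cF_i,Y_i).
\]
Here $I(\bX;\bY_0)=h(\bY_0)-\frac d2\ln(2\pi et^2)$ and, again by the maximum entropy property, $I(\bX;Y_i\mid\cF_i)\leq\frac12\E\ln(1+\rho_i^2/t^2)$. A coordinate $Y$ of $\bY_0$ satisfies $\E\dist(Y,[0,1])\leq t^2/2$. Bounding its entropy by the cross-entropy with the density $(1+2t)^{-1}e^{-\dist(y,[0,1])/t}$ gives $h(Y)\leq\ln(1+2t)+t/2\leq3t$. Combining these relations,
\[
\sum_{i=1}^n\E\Big[\frac12\ln\frac{1+K}{1+\rho_i^2/t^2}\Big]\leq\sum_{i=1}^nH(b_i\mid\cF_i,Y_i)+3dt .
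\]
The random variables on the left are non-negative by \eqref{eq_rho}, and at least $G$ if $\rho_i\leq\delta t$. Therefore
\begin{equation}\label{eq_balance}
G\sum_{i=1}^n\P(\rho_i\leq\delta t)\leq\sum_{i=1}^nH(b_i\mid\cF_i,Y_i)+3dt .
\end{equation}

\medskip\noindent\textbf{Step 2}: The entropy of an answer.

Conditional entropy is at most the expected logarithmic loss of any prediction. We predict $b_i=1$ with probability $(1+e^{-\delta Y_i/t})^{-1}$. Since $(2b_i-1)\xi_i$ is standard normal and independent of $\bX$,
\[
H(b_i\mid\cF_i,Y_i)\leq\E\Lambda(|R_i|/t),\qquad\Lambda(z):=\E\ln\big(1+e^{-\delta z-\delta\xi}\big),
\]
with $\xi$ standard normal. The function $\Lambda$ is continuous and decreasing, and $\Lambda(z)\leq e^{\delta^2/2-\delta z}$. From $\ln(1+e^y)\leq\ln2+y/2+y^2/8$ and \eqref{eq_G} we get $q:=\Lambda(0)/G<1$. Let $\Xi>0$ be a random variable with $\P(\Xi\geq z)=\Lambda(z)/\Lambda(0)$ for $z\geq0$. All its moments are finite, and by Fubini's theorem $\sum_i\E\Lambda(|R_i|/t)=\Lambda(0)\E\nu(t\Xi)$. Thus \eqref{eq_balance} implies
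\begin{equation}\label{eq_thin}
\sum_{i=1}^n\P(\rho_i\leq\delta t)\leq q\,\E\nu(t\Xi)+\frac{3dt}G .
\end{equation}

\medskip\noindent\textbf{Step 3}: A contraction for $\nu$.

Fix $\gamma>0$ with $q+16\gamma<1$ and put $\lambda=\gamma\delta$. Given $\cF_i$, the margin $R_i$ has a log-concave density by Lemma~\ref{lem_known}(ii). On the event $\rho_i>\delta t$, Lemma~\ref{lem_local} with $a=\delta t$ gives
\[
\P(|R_i|\leq\lambda t\mid\cF_i)\leq16\gamma\,\P(|R_i|\leq t\mid\cF_i).
\]
Take expectations, sum over $i$ and use \eqref{eq_thin} for the complementary events. For all $t>0$,
\begin{equation}\label{eq_contr}
\nu(\lambda t)\leq q\,\E\nu(t\Xi)+16\gamma\,\nu(t)+\frac{3dt}G .
\end{equation}
As $\alpha\to0$, the number $\beta:=\lambda^{-\alpha}(q\,\E\Xi^\alpha+16\gamma)$ tends to $q+16\gamma$. Choose $\alpha\in(0,1]$, depending only on $\kappa$, such that $\beta<1$. The tree contains finitely many hyperplanes, so $\nu(t)=O(t)$ with a constant depending on the tree. As also $\nu\leq n$, the supremum $M:=\sup_{t>0}t^{-\alpha}\nu(t)$ is finite. Bounding $\nu(\lambda t)$ by \eqref{eq_contr} for $t\leq1$ and by $n$ for $t>1$, we obtain
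\[
M\leq\beta M+\lambda^{-\alpha}(n+3d/G).
\]
Solving for $M$ completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec_rate}}\label{app_B}

Let $H_2$ be the binary entropy function in bits. We use that $H_2(\phi)\leq2\sqrt\phi$, and that for $\phi\leq1/2$ a set with $m$ elements has at most $2^{H_2(\phi)m}$ subsets of size at most $\phi m$.

\begin{proof}[Proof of Proposition \ref{prop_anti}]
Put $\eta=\kappa/10$. The constants $C_1,C_2,\alpha,\delta$ below depend only on $\kappa$. We may assume $B\geq1/\eta$, since increasing $B$ to this value preserves the hypothesis and changes only the constant $C$. Take the tree of Lemma~\ref{lem_tree}. As $k\leq\eta dB$, its depth $n$ satisfies
\begin{equation}\label{eq_n}
n\leq(d-k-9\eta d)B,\qquad m:=n+d\leq2dB .
\end{equation}
Define $\bw_1,\ldots,\bw_n$ and $J:=J_n$ by \eqref{eq_J} with $\eta$ in place of $\kappa$. Let $\bw_{n+1},\ldots,\bw_m$ be the standard basis of $\R^d$, so that $J=\sum_{i\leq m}\bw_i\bw_i^\top$. All these objects depend only on the pattern $\bo$.

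The vector $\bs=(\I(X_j\geq1/2))_{j\in[d]}$ is uniform on $\{0,1\}^d$. Let $P$ be the set of points in the cube with the same leaf and the same vector $\bs$ as $\bX$. Up to a null set,
\[
P=\{\bx\in\R^d:\bw_i^\top\bx\in I_i\text{ for all }i\in[m]\},
\]
where $I_1,\ldots,I_n$ are half-lines and each remaining $I_i$ is $[0,1/2]$ or $[1/2,1]$. On $P$, the function $S_d$ is affine with slope $\bs/\sqrt d$, and $g$ is affine with a slope $\ba(\bo)$.

\medskip\noindent\textbf{Step 1}: Smoothing most of the constraints.

Let $\zeta_1,\ldots,\zeta_m$ be independent of each other and of $\bX$, with density $\chi(z)=\cos^2(\pi z/2)\,\I(|z|\leq1)$. This density is continuously differentiable, and
\begin{equation}\label{eq_chi}
\E\frac1{\chi(\zeta_i)}=2,\qquad(-\ln\chi)''=\frac{\pi^2}{2\chi}\quad\text{on }(-1,1).
\end{equation}
For a number $t\in(0,1]$ chosen below, set $Z_i=\bw_i^\top\bX+t\zeta_i$ and $\cG=\sigma(P,Z_1,\ldots,Z_m)$. The conditional density of $\bX$ given $\cG$ is
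\begin{equation}\label{eq_post}
p(\bx)\propto\prod_{i=1}^m\I(\bw_i^\top\bx\in I_i)\,\chi\Big(\frac{Z_i-\bw_i^\top\bx}t\Big).
\end{equation}
Define the $\cG$-measurable set of exceptional indices
\[
A=\Big\{i\in[m]:\ [Z_i-t,Z_i+t]\not\subseteq I_i\ \text{ or }\ \E\big[1/\chi(\zeta_i)\,\big|\,\cG\big]>1/t\Big\}.
\]
The first condition implies that $\bw_i^\top\bX$ is within $2t$ of the boundary of $I_i$. For $i\leq n$ this means $|R_i(\bX)|\leq2t$, and for $i>n$ it has probability at most $8t$. The second condition has probability at most $2t$, by \eqref{eq_chi} and Markov's inequality. Theorem~\ref{thm_margin} thus gives $\E|A|\leq C_1mt^\alpha$ with $C_1\geq1$.

Put $\phi=(\eta/(4B))^2$ and define $t$ by $C_1t^\alpha=\eta\phi$. Then $1/t$ is a constant multiple of a power of $B$, and we have
\begin{equation}\label{eq_t}
\P(|A|>\phi m)\leq\eta,\qquad t^{-3/2}\leq C_22^{\eta B}.
\end{equation}
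Call a subset of $[m]$ \emph{small} if it has at most $\phi m$ elements. By \eqref{eq_n}, $\phi m\leq2\sqrt\phi\,m\leq\eta d$. Hence small sets have at most $\eta d$ elements, and there are at most $2^{\eta d}$ of them.

\medskip\noindent\textbf{Step 2}: Choosing a direction.

All eigenvalues of $J$ are at least one. By \eqref{eq_det} and \eqref{eq_n}, the number of eigenvalues above $4^{(1-\eta)B}$ is at most
\[
\frac{1+\eta}{1-\eta}\,(d-k-9\eta d)\leq d-k-6\eta d .
\]
Let $U(\bo,A)$ be the linear span of the corresponding eigenvectors, the vectors $\bw_i$ with $i\in A$, and $\ba(\bo)$. For small $A$, its dimension is at most $d-k-5\eta d+1$. Take $\delta$ from Lemma~\ref{lem_cube}. The number of vertices of $\{0,1\}^d$ within distance $\delta\sqrt d$ of $U(\bo',A')$, for some pattern $\bo'$ and some small set $A'$, is at most
\[
2^k\cdot2^{\eta d}\cdot2^{d-k-4\eta d+1}=2^{d-3\eta d+1}.
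\]
This is a deterministic set of vertices. For $d\geq C$, it contains $\bs$ with probability at most $\eta$. Together with \eqref{eq_t}, the $\cG$-measurable event
\[
\mathcal E=\big\{A\text{ is small and }\dist(\bs,U(\bo,A))>\delta\sqrt d\big\}
\]
has probability at least $1-2\eta\geq1-\kappa$. On $\mathcal E$, project $\bs$ onto $U(\bo,A)^\perp$ and normalize the result to a unit vector $\bu$. This vector is $\cG$-measurable and satisfies
\begin{equation}\label{eq_u}
\ba(\bo)^\top\bu=0,\qquad\bw_i^\top\bu=0\ \ (i\in A),\qquad
\bu^\top J\bu\leq4^{(1-\eta)B},\qquad\mu:=\frac{\bs^\top\bu}{\sqrt d}>\delta .
\end{equation}

\medskip\noindent\textbf{Step 3}: The conditional density varies slowly along $\bu$.

Condition on $\cG$, suppose that $\mathcal E$ holds, and restrict $p$ to a line parallel to $\bu$. In \eqref{eq_post}, the factors with $i\in A$ are constant on this line. For $i\notin A$ the indicator can be omitted, because $[Z_i-t,Z_i+t]\subseteq I_i$. The restriction is therefore continuously differentiable. Unless it vanishes identically, it is positive exactly on a bounded open interval. On this interval it is smooth with bounded second derivative, and its first derivative vanishes at both endpoints. Thus $\int p''=0$, which gives $\int(p')^2/p=\int(-\ln p)''\,p$. Integrating over all such lines and using \eqref{eq_chi},
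\[
\int_{p>0}\frac{(\partial_\bu p)^2}p
=\frac{\pi^2}{2t^2}\sum_{i\notin A}(\bw_i^\top\bu)^2\,\E\big[1/\chi(\zeta_i)\,\big|\,\cG\big]
\leq\frac{\pi^2}{2t^3}\,\bu^\top J\bu .
\]
By the Cauchy--Schwarz inequality, \eqref{eq_t} and \eqref{eq_u},
\begin{equation}\label{eq_TV}
\int|\partial_\bu p|\leq3t^{-3/2}2^{(1-\eta)B}\leq3C_22^B .
\end{equation}

\medskip\noindent\textbf{Step 4}: Conclusion.

Let $D=\{\bx\in P:|g(\bx)-\psi(S_d(\bx))|\leq\epsilon\}$. Within $P$ and along a line parallel to $\bu$, the function $g$ is constant and $S_d$ has slope $\mu$. By the assumption on $\psi$, the set $D$ meets every segment $T$ of length $\ell/\mu$ on this line in measure at most $\vartheta\ell/\mu$. Since $\sup_Tp\leq(\mu/\ell)\int_Tp+\int_T|\partial_\bu p|$,
\[
\int_{T\cap D}p\leq\vartheta\Big(\int_Tp+\frac\ell\mu\int_T|\partial_\bu p|\Big).
\]
Sum over a partition of the line into such segments and integrate over the lines. With \eqref{eq_TV}, we get $\P(\bX\in D\mid\cG)\leq\vartheta(1+3C_2\delta^{-1}2^B\ell)$ on $\mathcal E$. As $\P(\mathcal E^c)\leq\kappa$, the claim follows.
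\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
For the lower bound we may assume $\kappa\leq1/4$. Let $g\in\MIX(N,k)$ with $\|g-S_d\|_2\leq\epsilon$, and set $B=N/(d-k-\kappa d)$. By Markov's inequality, $|g(\bX)-S_d(\bX)|\leq2\epsilon$ with probability at least $3/4$. Apply Proposition~\ref{prop_anti} with $\psi(z)=z$, tolerance $2\epsilon$ and $\vartheta=4\epsilon/\ell$, and let $\ell\to\infty$. This gives $3/4\leq1/4+4C\epsilon2^B$, so that $B\geq\log(1/\epsilon)-\log(8C)$.

For the upper bound, keep $k$ of the ReLU neurons and let $q=\lceil\log(1/\epsilon)\rceil$. By Lemma~\ref{lem_bits}, each remaining term $(X_j-1/2)_+$ can almost surely be rounded down to a multiple of $2^{-q-1}$ with $q$ Heaviside neurons. The rounding errors are independent and lie in $[0,2^{-q-1}]$. After their means are compensated in the output shift, the squared $L^2$-error is at most $d^{-1}(d-k)4^{-q-1}\leq\epsilon^2/4$.
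\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_all}]
Let $r=r_k(f)\geq1$ and fix $\kappa>0$. Constants may depend on $f,d,k$ and $\kappa$. By the definition of $r$, every colouring of $\Omega$ with $2^k$ colours has $r+1$ points of one colour whose gradients are affinely independent. The space of colourings is compact in the product topology, so some finite set $\Gamma\subset\Omega$ already has this property.

For points $\by_0,\ldots,\by_r\in\Gamma$ with affinely independent gradients, let $M$ be the $r\times d$ matrix with rows $\nabla f(\by_j)-\nabla f(\by_0)$. Choose $c>0$ such that the $r$ singular values of each of these finitely many matrices are at least $2c$. Choose $\rho>0$ such that, for each $\by\in\Gamma$, the closed ball of radius $2\rho$ around $\by$ lies in $\Omega$ and $|\nabla f-\nabla f(\by)|\leq c/(2\sqrt r)$ on it.

Consider the tree of $g_\epsilon$, of depth $n\leq N_\epsilon+k$. Let $t=c'(n+d)^{-1/\alpha}$, with $c'$ so small that $t\leq\rho$ and the bound in Theorem~\ref{thm_margin} is less than the volume of a ball of radius $\rho$. Then within distance $\rho$ of each $\by\in\Gamma$ there is a point all of whose margins exceed $t$ in absolute value. Colour $\by$ by the pattern at this point. We obtain $\by_0,\ldots,\by_r$ as above and corresponding points $\bx_0,\ldots,\bx_r$ with a common pattern. By Lemma~\ref{lem_tree}, they share the ellipsoid $E=\{\bu:\bu^\top J_n\bu\leq t^2\}$, which lies in the ball of radius $t$, and $g_\epsilon$ is affine on each $\bx_j+E$ with the same slope.

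Define $\Phi(\bu)=(f(\bx_j+\bu)-f(\bx_0+\bu))_{j\in[r]}$. The same expression with $g_\epsilon$ in place of $f$ is constant on $E$, so $\Phi(E)$ has diameter at most $4\sqrt r\,\epsilon$. On $E$, the Jacobian of $\Phi$ differs from $M$ by at most $c$ in operator norm. Hence $|\Phi(\bu)-\Phi(\bu')|\geq c|\bu-\bu'|$ whenever $\bu,\bu'\in E$ and $\bu-\bu'$ lies in the row space of $M$. All sections of $E$ parallel to this $r$-dimensional space therefore have diameter $O(\epsilon)$, and $E$ has volume $O(\epsilon^r)$. By \eqref{eq_det}, this volume is a constant multiple of $t^d2^{-(1+\kappa)n}$. Thus
\[
(1+\kappa)n+\frac d\alpha\log(n+d)\geq r\log(1/\epsilon)-O(1).
\]
Letting $\epsilon\to0$ and then $\kappa\to0$ proves the first assertion.

For the three types of DHNs there is only one pattern, and the slope of $g_\epsilon$ is zero. Let $r$ be the dimension of the linear span of $\nabla f(\Omega)$, and choose $\by_1,\ldots,\by_r$ with linearly independent gradients. The same argument applies to $\Phi(\bu)=(f(\bx_j+\bu))_{j\in[r]}$ and the matrix with rows $\nabla f(\by_j)$.
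\end{proof}

\section{Proofs of Section \ref{sec_conv}}\label{app_C}

In the range of Theorem~\ref{thm_conv} we have $L\leq B\leq3W$. Since $\log(2W)\leq\log(2W/L)\log(2L)$, we also have
\begin{equation}\label{eq_B}
B\geq\frac L{\log(2L)}\,\log(2W).
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm_conv}]
Consider a network for $f\in\ReLU(W,L)$. Neurons without non-zero incoming parameters output zero and can be deleted, so that at most $W$ remain. Let $W_\ell$ be the number of non-zero parameters of the $\ell$-th affine map, and put
\[
\Gamma=\prod_\ell(1+2W_\ell)\leq\Big(1+\frac{2W}{L+1}\Big)^{L+1},\qquad
\eta=\frac\epsilon{(L+2)\Gamma},\qquad q=\Big\lceil\log\frac{2\Gamma}\eta\Big\rceil\lesssim B .
\]
The quantizer $Q(z)=\eta\lfloor z_+/\eta\rfloor$ satisfies $0\leq Q(z)\leq z_+\leq Q(z)+\eta$. Apply $Q$ to each input coordinate, use it in place of every ReLU activation, and replace the output $z$ by $Q(z+\Gamma)-\Gamma$. In the maximum norm, the $\ell$-th affine map is $2W_\ell$-Lipschitz and sends the ball of radius $a\geq1$ into the ball of radius $2W_\ell a$. Hence the output $z$ lies in $(-\Gamma,\Gamma)$, and all arguments of $Q$ are below $2\Gamma\leq2^q\eta$. Each of the at most $L+2$ layers of quantizers contributes at most $\Gamma\eta$ to the final error, which is thus at most $\epsilon$.

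There are at most $2W+1$ quantizers. We implement each layer of quantizers by a block of $q$ hidden layers, whose $j$-th layer computes the digits $c_j$ of Lemma~\ref{lem_bits}. A digit is passed on to the next layer through $c=\I(c\geq1/2)$.

\emph{Lin-DHNs.} Next to $c_j$, place two linear neurons holding the argument $z$ and the partial sum $\eta\sum_{i<j}2^{q-i}c_i$. This takes $O(q)$ parameters per quantizer. The value $Q(z)$ is a linear combination of two neurons in the last layer of its block, so every original parameter gives rise to $O(1)$ new ones. The output quantizer also passes on all its digits, at a cost of $O(q^2)$, so that the last hidden layer needs no linear neurons. The total is $O(Wq+q^2)=O(WB)$.

\emph{Skip-DHNs.} Pass on every digit until the end of the following block. The neuron $c_j$ reads the digits of the preceding block and $c_1,\ldots,c_{j-1}$ directly. The first block reads the input through skip connections. Each quantizer and each original parameter gives rise to $O(q^2)$ parameters, for a total of $O(WB^2)$.

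\emph{Plain DHNs.} In the skip-DHN, replace the first block by two layers. The first computes $\I(x_j\geq i\eta)$ for $j\in[d]$ and $1\leq i\leq1/\eta$. Each digit of $Q(x_j)$ is a linear combination of these indicators, and the second layer computes the digits. No skip connections remain. The number of parameters is $O(dq2^q+Wq^2)$, which is $2^{O(B)}$ by \eqref{eq_B}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm_conv}]
The constant $L_0$ is taken sufficiently large throughout.

\medskip\noindent\textbf{Step 1}: The target function.

Put $d=\lfloor W/8\rfloor$, $m=\lfloor L/100\rfloor$ and $p=\lfloor W/(10m)\rfloor$. Then $m\geq L/200$ and $p\geq2W/L$. With the sawtooth function $\Delta(z)=\dist(z,2\mathbb Z)$, define
\[
f(\bx)=\Delta\big(p^my(\bx)\big),\qquad y(\bx)=\frac2d\sum_{j=1}^d\Big(x_j-\frac12\Big)_+\in[0,1].
\]
Two ReLU layers with $3d$ parameters compute $y(\bx)$ in a single neuron. For $y\in[0,1]$,
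\[
\frac{\Delta(py)}p=y_++2\sum_{i=1}^{p-1}(-1)^i\Big(y-\frac ip\Big)_+ .
\]
One layer computes the $p$ terms, a second adds them, a third makes $p$ copies of the sum, and a fourth adds the copies. This realizes $y\mapsto\Delta(py)$ with at most $5p$ parameters in $[-2,2]$. As $\Delta(p\Delta(z))=\Delta(pz)$, composing $m$ such stages gives $f$. The network has $2+4m\leq L$ hidden layers and at most $3d+5pm+1\leq W$ parameters. Hence $f\in\ReLU(W,L)$.

We have $f=\psi\circ S_d$ with $\psi(z)=\Delta(z/\tau)$ and $\tau=\sqrt d/(2p^m)$. On every interval of length $2\tau$, the values of $\psi$ are uniformly distributed on $[0,1]$. Proposition~\ref{prop_anti} therefore applies with $\ell=2\tau$ and $\vartheta=2\epsilon$. Take $\kappa=1/8$ and $k=0$, let $C$ be the resulting constant, and define $B_*$ by $2^{B_*}=1/(32C\epsilon\tau)$. By \eqref{eq_B},
\begin{equation}\label{eq_Bstar}
B_*\geq\frac B{200}-\frac12\log W-\log(16C)\geq\frac B{400}\geq100\log(2W).
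\end{equation}
The proposition shows that every $g\in\MIX(N,0)$ with $N\leq\frac78dB_*$ satisfies
\begin{equation}\label{eq_hard}
\P\big(|g(\bX)-f(\bX)|\leq\epsilon\big)\leq\frac18+2\epsilon+\frac18\leq\frac34 .
\end{equation}
In Steps 2 and 3, we assume only that $|g(\bX)-f(\bX)|\leq\epsilon$ with probability at least $9/10$.

\medskip\noindent\textbf{Step 2}: Lin-DHNs.

By \eqref{eq_hard}, such a lin-DHN $g$ has more than $\frac78dB_*\gtrsim WB$ non-constant Heaviside neurons. Each of them has a non-zero incoming weight.

\medskip\noindent\textbf{Step 3}: Skip-DHNs.

Suppose that $g$ is a skip-DHN with $W'\leq dB_*^2/100$ non-zero parameters. Call a hidden neuron \emph{heavy} if it has more than $B_*/8$ non-zero weights from the previous hidden layer, and \emph{light} otherwise. Neurons in the first hidden layer are light. There are at most $8W'/B_*\leq0.08\,dB_*$ heavy neurons.

A light neuron with input weight vector $\bv\neq\mathbf 0$ compares $\bv^\top\bx$ with one of at most $2^{B_*/8}$ fixed thresholds $\theta$, and there are at most $W'$ such neurons. Let $\widetilde\bX$ be obtained by truncating each coordinate of $\bX$ after $F=\lfloor B_*/2\rfloor$ binary digits. A given comparison can differ for $\bX$ and $\widetilde\bX$ only if $|\bv^\top\bX-\theta|\leq d\,2^{-F}\max_j|v_j|$. The density of $\bv^\top\bX$ is bounded by $1/\max_j|v_j|$, so this has probability at most $2d\,2^{-F}$. The probability that any of the comparisons differs is at most
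\[
W'\,2^{B_*/8}\cdot2d\,2^{-F}\leq d^2B_*^2\,2^{-3B_*/8}\leq\frac18,
\]
where the last step uses \eqref{eq_Bstar}.

Let $\widetilde g$ be the network in which all light neurons read the truncated input. By induction over the layers, $\widetilde g(\bX)=g(\bX)$ if none of the comparisons differs. The digits of the truncated input are computed by $dF$ Heaviside neurons. Every light neuron of $\widetilde g$ is a function of these digits and of the earlier heavy neurons, and can be absorbed into the functions $\varphi_i$ of Definition~\ref{def_mix}. Thus $\widetilde g\in\MIX(N,0)$ with $N\leq0.58\,dB_*$. But $|\widetilde g(\bX)-f(\bX)|\leq\epsilon$ with probability at least $9/10-1/8>3/4$, contradicting \eqref{eq_hard}. Hence $W'>dB_*^2/100\gtrsim WB^2$.

\medskip\noindent\textbf{Step 4}: Plain DHNs.

A plain DHN with $p_1$ non-constant neurons in its first hidden layer has at most $p_1+1$ constant pieces on any segment \cite[Theorem 1]{KCLS}. On the segment from $(1/2,\ldots,1/2)$ to $(1,\ldots,1)$, the target is $z\mapsto\Delta(p^mz)$, $z\in[0,1]$. An interval on which this function varies by at most $2\epsilon\leq1/2$ contains at most one turning point, and so has length at most $4\epsilon p^{-m}$. Sup-norm error $\epsilon$ therefore requires $p_1+1\geq p^m/(4\epsilon)\geq2^{B/400}$.
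\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}[Known facts on log-concave distributions]\label{lem_known}
\leavevmode
\begin{enumerate}
\item[(i)] A normal distribution on $\R^d$ with positive definite covariance matrix $\Sigma$, conditioned on a convex set of positive volume, has covariance matrix at most $\Sigma$ in the positive semidefinite order \cite[Theorem 5.1]{BL}.
\item[(ii)] The marginals of a log-concave density are log-concave (Pr\'ekopa's theorem, see \cite{BL}).
\item[(iii)] A log-concave density on $\R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ \cite[Lemma 5.5]{LV}.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_local}
Let $R$ have a log-concave density and standard deviation $\sigma>a>0$. Then, for $0<\gamma\leq1/2$,
\[
\P(|R|\leq\gamma a)\leq16\gamma\,\P(|R|\leq a).
\]
\end{lemma}

\begin{proof}
Let $p$ be the density, $r=a/4$, and $|z|\leq a/2$. Suppose that both $p(z-r)$ and $p(z+r)$ are smaller than $p(z)/2$. Log-concavity then gives $p(y)\leq p(z)2^{-|y-z|/r}$ for $|y-z|\geq r$. With Lemma~\ref{lem_known}(iii), we arrive at the contradiction $1=\int p\leq(2+1/\ln2)\,r/\sigma<1$. So $p\geq p(z)/2$ on one of the intervals $[z-r,z]$ and $[z,z+r]$, both of which lie in $[-a,a]$. Hence $p(z)\leq8\,\P(|R|\leq a)/a$. Integrate over $|z|\leq\gamma a$.
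\end{proof}

\begin{lemma}\label{lem_cube}
For every $\eta\in(0,1)$ there is $\delta>0$ such that for every $d$ and every linear subspace $U\subseteq\R^d$ of dimension $r$,
\[
\#\big\{\bs\in\{0,1\}^d:\dist(\bs,U)\leq\delta\sqrt d\big\}\leq2^{r+\eta d}.
\]
\end{lemma}

\begin{proof}
Choose $\tau\in(0,1/4)$ with $H_2(8\tau^2)\leq\eta/2$. Then choose $\delta\in(0,\tau)$ so small that $\ln(1+\delta^{-2})\leq(1+\eta/2)\ln(\tau^2/\delta^2)$. Let $\Pi$ be the orthogonal projection onto $U$, and factorize
\[
\Sigma:=\Pi+\delta^2\mathrm{Id}=M\operatorname{diag}(\tau_1^2,\ldots,\tau_d^2)M^\top,
\]
where $M$ is lower triangular with unit diagonal. Each pivot $\tau_j^2$ is at least the smallest eigenvalue of $\Sigma$, hence at least $\delta^2$. Comparing determinants gives $\prod_j(\tau_j^2/\delta^2)=(1+\delta^{-2})^r$. Therefore $T=\{j:\tau_j^2>\tau^2\}$ has at most $(1+\eta/2)r$ elements.

Let $\bs$ be one of the vertices to be counted. The vector $\by=M^{-1}\bs$ has entries $y_j=s_j-\widehat s_j$, where $\widehat s_j$ is a fixed linear function of $s_1,\ldots,s_{j-1}$. Moreover,
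\[
\sum_{j=1}^d\frac{y_j^2}{\tau_j^2}=\bs^\top\Sigma^{-1}\bs\leq|\bs|^2+\frac{\dist(\bs,U)^2}{\delta^2}\leq2d .
\]
Let $T'$ be the set of $j\notin T$ with $s_j\neq\I(\widehat s_j\geq1/2)$. Each such index contributes at least $1/(4\tau^2)$ to the sum, so $|T'|\leq8\tau^2d$. From $(s_j)_{j\in T}$ and $T'$ one recovers $\bs$ coordinate by coordinate. The number of possibilities is at most $2^{(1+\eta/2)r}\,2^{\eta d/2}\leq2^{r+\eta d}$.
\end{proof}

\begin{lemma}[Bit extraction, compare \cite{BMM,KCLS}]\label{lem_bits}
Let $\eta>0$, let $q$ be a positive integer and let $z<2^q\eta$. Define
\[
c_j=\I\Big(z-\eta\sum_{i<j}2^{q-i}c_i\geq2^{q-j}\eta\Big),\qquad j=1,\ldots,q .
\]
Then $\eta\sum_{j\leq q}2^{q-j}c_j=\eta\lfloor z_+/\eta\rfloor$.
\end{lemma}

\begin{proof}
For $z<0$, all $c_j$ vanish. For $z\geq0$, induction shows that $z-\eta\sum_{i\leq j}2^{q-i}c_i$ lies in $[0,2^{q-j}\eta)$. Take $j=q$.
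\end{proof}

\end{document}
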